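\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\PM}{pm}
\newcommand{\CDF}{\mathrm{CDF}}

\title{Complexity of the exact joint null distribution of the largest roots in multivariate analysis of variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Theta_1>\dots>\Theta_s$ be the eigenvalues of a real or complex multivariate beta matrix in the null case, with fixed integer or half-integer exponents. Chiani's Pfaffian formula evaluates the distribution of Roy's statistic $\Theta_1$ to $N$ bits in time polynomial in $s$ and $N$. We ask to how many roots this can be extended. We prove that evaluating $\Pr\{\Theta_1\le x_1,\dots,\Theta_k\le x_k\}$ to $N$ bits is \#P-hard when $k$ and $N$ are part of the input. Under the counting exponential time hypothesis (\#ETH), it requires time $2^{\Omega(k)}$. Conversely, we write this probability as one Pfaffian (a determinant for complex data) over an algebra of dimension $2^{k-1}$, and evaluate it in $2^k$ times polynomial time. Polynomial-time evaluation therefore extends to the $O(\log s)$ largest roots and, under \#ETH, no further.
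\end{abstract}

\noindent\emph{Keywords:} Roy's test, MANOVA, Jacobi ensemble, ordered eigenvalues, Pfaffian, \#P-hardness, parking functions.

\section{Introduction}

Under the null hypothesis of multivariate analysis of variance (MANOVA), the roots $1>\Theta_1>\dots>\Theta_s>0$ have density \cite{Mui,Kha}
\begin{equation}\label{eq:pdf}
C_\beta(s,m,n)\prod_{i=1}^s\theta_i^m(1-\theta_i)^n\prod_{i<j}(\theta_i-\theta_j)^\beta ,
\end{equation}
with $\beta=1$ for real data and $\beta=2$ for complex data. The constants are
\[
C_1=\pi^{s/2}\prod_{i=1}^s\frac{\Gamma\left(m+n+1+\frac{s+i}2\right)}{\Gamma\left(\frac i2\right)\Gamma\left(m+\frac{i+1}2\right)\Gamma\left(n+\frac{i+1}2\right)},\qquad
C_2=\prod_{i=1}^s\frac{\Gamma(m+n+s+i)}{\Gamma(i)\Gamma(m+i)\Gamma(n+i)} .
\]
We take $m,n$ in $\mathcal H=\{-\frac12,0,\frac12,1,\dots\}$, which contains all the values produced by integer degrees of freedom. Our object is the joint cumulative distribution function (CDF)
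\begin{equation}\label{eq:F}
F(x_1,\dots,x_k)=\Pr\{\Theta_1\le x_1,\dots,\Theta_k\le x_k\},\qquad 1>x_1>\dots>x_k>0 .
\end{equation}
It is the null acceptance probability of a test that compares each of the $k$ largest roots with its own critical value. Roy's test is the case $k=1$.

For $k=1$, following earlier Pfaffian methods \cite{GR,BP}, Chiani \cite{Chi16} reduced \eqref{eq:F} to one Pfaffian whose entries follow from incomplete beta functions by recursion. Exact methods are also available for the two extreme roots together \cite{Chi17} and for each ordered root separately \cite{FK}. For several ordered roots, joint distributions were studied by Krishnaiah and Waikar \cite{KW} and, in the complex case, by Chiani and Zanella \cite{CZ}, who use a tensor pseudo-determinant. One might hope that a single ordinary Pfaffian suffices for every $k$. Indeed, for the order statistics of an independent, identically distributed sample, the analogue of \eqref{eq:F} is a single determinant \cite{Ste}.

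We show that no such efficient extension exists, under standard complexity assumptions. For all fixed $\beta\in\{1,2\}$ and $m,n\in\mathcal H$, evaluating \eqref{eq:F} to a requested number of bits is \#P-hard, and under the counting exponential time hypothesis (\#ETH) it takes time $2^{\Omega(k)}$ (Theorem~\ref{th:hard}). We also give an algorithm whose cost is $2^k$ times a polynomial (Theorem~\ref{th:pf}). It evaluates a Pfaffian over an algebra of dimension $2^{k-1}$. For $s\ge 2k-2$ we prove, with no complexity assumption, that the product identity behind it holds in no smaller algebra (Theorem~\ref{th:dim}). The hardness results concern high precision, but they persist when the probability is known to lie, say, between $0.94$ and $0.96$ (Theorem~\ref{th:local}).

The closest lower bounds known to us are the \#P-hardness of mixed discriminants \cite{Gur}, of exterior products of two-forms \cite{Iva}, and of determinantal processes with partition constraints \cite{Cel}. Permanents also describe order statistics of non-identically distributed variables \cite{BB}. In those settings the hard instance is placed in arbitrary matrices or distributions supplied as input. Here the distribution is the fixed classical law \eqref{eq:pdf}, and the instance has to be encoded in the critical values alone.

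The real and complex cases behave alike for \eqref{eq:F}. In the last section we give an event whose probability takes polynomial time for real data and is \#P-hard for complex data.

We write $\Delta(t)=\prod_{i<j}(t_j-t_i)$, $[j]=\{1,\dots,j\}$ and $\mathcal B(x;a,b)=\int_0^xt^{a-1}(1-t)^{b-1}dt$. For a graph $G$, $|G|$ is the number of vertices plus the number of edges, and $\PM(G)$ is the number of perfect matchings. The symbol $\poly$ denotes a polynomial that may depend on $\beta,m,n$.

\section{Lower bound for the joint distribution in the null case}\label{sec:hard}

For fixed $\beta,m,n$, let $\CDF(\beta,m,n)$ be the following problem. The input consists of positive integers $s$, $k\le s$ and $N$ in unary, and rationals $1>x_1>\dots>x_k>0$ in binary. The output is a rational within $2^{-N}$ of \eqref{eq:F}. We denote the input length by $L$.

We use two known results on bipartite graphs. First, computing $\PM(G)$ is \#P-hard \cite{Val}. Second, assume \#ETH \cite{Dell}: for some $\epsilon>0$, no deterministic algorithm counts the satisfying assignments of $3$-CNF formulas with $r$ variables in time $O(2^{\epsilon r})$. Then for some $\gamma_0>0$, no deterministic algorithm computes $\PM(G)$ in time $O(2^{\gamma_0|G|})$. This is \cite[Theorem 1.1]{Cur}, in the form for sparse graphs stated just before that theorem.

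Our main result is the following.

\begin{theorem}\label{th:hard}
Fix $\beta\in\{1,2\}$ and $m,n\in\mathcal H$. Given a bipartite graph $G$ and an integer $s_0\ge1$, one can compute $\PM(G)$ in time $\poly(|G|,s_0)$ using calls to $\CDF(\beta,m,n)$. All calls have $s\ge s_0$ and $k\le c|G|$, where $c$ is an absolute constant. Consequently:
\begin{enumerate}
\item[(a)] $\CDF(\beta,m,n)$ is \#P-hard under polynomial-time Turing reductions.
\item[(b)] Under \#ETH, there is $\gamma>0$ such that no deterministic algorithm solves it in time $2^{\gamma k}\poly(L)$.
\item[(c)] Under \#ETH, if $k_0(s)/\log s\to\infty$, no deterministic polynomial-time algorithm solves it on the inputs with $k\le k_0(s)$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. For small critical values, $F$ reduces to a polynomial in their square roots. By interpolation we can evaluate this polynomial at critical values that are unordered, repeated and complex. We place them at roots of unity, following a word that describes $G$. Sending additional eigenvalues to zero increases the effective exponent $m$. As this exponent grows, repulsion selects the terms that place equally many eigenvalues at every root of unity, and these terms are the perfect matchings.

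\subsection{A polynomial determined by the CDF}

Let $p\ge1$, $D=\beta p(p-1)/2$ and $\mu\in\{\frac12,1,\frac32,\dots\}$. For $0<y_1<\dots<y_p$ put
\[
T(y)=\{0<t_1<\dots<t_p:\ t_i\le y_i\text{ for all }i\},\qquad
J_\mu(y)=\int_{T(y)}\Delta(t)^\beta\prod_i t_i^{\mu-1}\,dt .
\]
A \emph{composition} $\pi$ is a partition of $[p]$ into intervals, called blocks, and $|\pi|$ is their number. Given $\pi$ and a vector $y$, let $\hat y_i$ be the entry of $y$ at the first position of the block containing $i$. Let $O_\pi$ be the set of $\rho\in(0,1)^p$ that decrease along each block. Define
\[
R_\pi(\mu;y)=\int_{O_\pi}\Delta(\hat y_1\rho_1,\dots,\hat y_p\rho_p)^\beta\prod_i\rho_i^{\mu-1}\,d\rho,\qquad
Q(\mu)=\prod_{j=1}^p\prod_{a=0}^D(2j\mu+2a)^p .
\]
The integral $R_\pi$ makes sense for all real $\mu>0$ and all $y\in\mathbb C^p$. The polynomial $Q$ has degree $q=p^2(D+1)$. Finally, writing $w^2=(w_1^2,\dots,w_p^2)$, set
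\begin{equation}\label{eq:K}
K_\mu(w)=Q(\mu)\sum_\pi(-1)^{p-|\pi|}\Big(\prod_{i=1}^p\hat w_i^{\,2\mu}\Big)R_\pi(\mu;w^2),\qquad w\in\mathbb C^p .
\end{equation}
The sum over compositions is the one that underlies Steck's determinant and Gon\v carov polynomials \cite{Ste,KY}.

\begin{lemma}\label{lem:poly}
The product $Q(\mu)R_\pi(\mu;y)$ is a polynomial in $2\mu$ and $y$ with integer coefficients, of degree less than $q$ in $\mu$. For each $\mu\in\{\frac12,1,\dots\}$, $K_\mu$ is an integer polynomial of degree at most $2p\mu+2D$, and
\[
K_\mu(w)=Q(\mu)J_\mu(w^2)\qquad\text{if } 0<w_1<\dots<w_p .
\]
\end{lemma}

\begin{proof}
Expand $\Delta^\beta$ into monomials, each of degree $D$. Within each block, integrate starting from the smallest variable. The $j$th integration gives a factor $1/(j\mu+a)$, where $a\le D$ is the total degree of the monomial in the first $j$ variables integrated. There are $p$ such factors in all, so $Q$ clears their denominators. This proves the assertions on integrality and degrees.

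Next write $J_\mu$ as the iterated integral $\int_0^{y_1}dt_1\int_{t_1}^{y_2}dt_2\cdots\int_{t_{p-1}}^{y_p}dt_p$. For $i\ge2$ substitute
\[
\int_{t_{i-1}}^{y_i}=\int_0^{y_i}-\int_0^{t_{i-1}} .
\]
The first term starts a block at $i$, and the second continues the current block. The change of variables $t_i=\hat y_i\rho_i$ then gives $J_\mu(y)=\sum_\pi(-1)^{p-|\pi|}\big(\prod_i\hat y_i^{\,\mu}\big)R_\pi(\mu;y)$.
\end{proof}

\begin{lemma}\label{lem:oracle}
Let $\ell\ge1$ be an integer, $\mu=m+1+\beta\ell$ and $w\in\mathbb Z^p$. Then $K_\mu(w)$ can be computed exactly, in time polynomial in $p$, $\ell$ and the bit length of $w$, using calls to $\CDF(\beta,m,n)$ with $s=p+\ell$ and $k=p+1$.
\end{lemma}

\begin{proof}
Suppose first that $1\le w_1<\dots<w_p$. Put $y=w^2$ and $Y=y_p$, and let $0<\varepsilon\le1/(2Y)$. In \eqref{eq:pdf}, write the $p$ largest roots as $\varepsilon t_i$ and the other $\ell$ as $\varepsilon^2r_j$. This gives
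\begin{equation}\label{eq:scale}
F(\varepsilon y_p,\dots,\varepsilon y_1,\varepsilon^2)=\frac{C_\beta(s,m,n)}{C_\beta(\ell,m,0)}\,\varepsilon^\omega\;
\mathbb E_r\int_{T(y)}\Delta(t)^\beta\prod_it_i^m\;W_\varepsilon(t,r)\,dt .
\end{equation}
Here $\omega=p\mu+D+2\ell(m+1)+\beta\ell(\ell-1)$, the vector $r$ has density \eqref{eq:pdf} with parameters $(\ell,m,0)$, and
\[
W_\varepsilon(t,r)=\prod_{i,j}(t_i-\varepsilon r_j)_+^\beta\ \prod_i(1-\varepsilon t_i)^n\ \prod_j(1-\varepsilon^2r_j)^n .
\]
The positive parts enforce the order between the two groups of roots.

We have $W_0=\prod_it_i^{\beta\ell}$, so at $\varepsilon=0$ the integral in \eqref{eq:scale} equals $J_\mu(y)$. The function $W_\varepsilon$ is a product of $b=\beta p\ell+s$ factors. For $0\le\varepsilon\le1/(2Y)$, each is bounded by $2Y$ and is Lipschitz in $\varepsilon$ with constant $(3|n|+1)Y$. Also $\int_{T(y)}\Delta^\beta\prod t_i^m\,dt\le Y^D(2Y^{m+1})^p$. Hence the expectation in \eqref{eq:scale} differs from $J_\mu(y)$ by at most
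\[
\varepsilon\,(3|n|+1)\,b\,(2Y)^b\,Y^D(2Y^{m+1})^p .
\]
Each normalizing constant in \eqref{eq:scale} is an explicit rational of polynomial bit length times a power of $\sqrt\pi$ with exponent $O(s)$. We can therefore take $\varepsilon$ to be a power of $1/4$ of polynomial bit length, and then $N$ polynomially large, so that one call determines $Q(\mu)J_\mu(y)$ within $1/3$. By Lemma~\ref{lem:poly}, rounding gives the integer $K_\mu(w)$.

For general $w$, the vector $w+\lambda(1,2,\dots,p)$ is positive and increasing for all integers $\lambda>2\max_i|w_i|$. Along this line $K_\mu$ is a polynomial in $\lambda$ of degree at most $2p\mu+2D$. Interpolation gives its value at $\lambda=0$.
\end{proof}

\subsection{Encoding a graph in the critical values}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
\emph{Step 1: the graph.} We use the standard reduction to maximum degree three. Replace a vertex of degree at least four by a path on three vertices, attach two of its edges to one end, and attach the others to the other end. This preserves bipartiteness and $\PM(G)$, and $O(|G|)$ replacements suffice. If there is an isolated vertex, or the two sides differ in size, then $\PM(G)=0$. So we may assume that $G$ has sides $U,V$ of size $\nu\ge1$, has $\eta$ edges, and has all degrees in $\{1,2,3\}$.

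\emph{Step 2: the word.} For a letter $a$, let $a\langle b\rangle$ be the word of length $b$ formed by $a$ and then $b-1$ blanks. Concatenate the following pieces, in any order:
\[
\begin{array}{ll}
*\langle12\rangle\ u\langle2\rangle\ v\langle2\rangle & \text{for each edge } uv,\text{ with } u\in U,\ v\in V;\\[2pt]
*\langle12\rangle\ u\langle14-4\deg u\rangle & \text{for each } u\in U;\\[2pt]
*\langle12\rangle\ v\langle10\rangle & \text{for each } v\in V .
\end{array}
\]
Each occurrence of $*$ stands for a new letter, called a separator. The word has $M=\eta+4\nu$ distinct letters, and its length is
\[
p=16\eta+(26\nu-4\eta)+22\nu=12M .
\]
Number the letters $1,\dots,M$. Let $w_i(X)=X^a$ if position $i$ holds the letter $a$, and $w_i(X)=0$ if it is blank. Let $\zeta=\exp(\pi\sqrt{-1}/M)$, and put $w=w(\zeta)$, $y=w^2$ and $z_a=\zeta^{2a}$. Thus $z_1,\dots,z_M$ are the $M$th roots of unity.

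A term of \eqref{eq:K} vanishes if one of its blocks starts at a blank. Call the remaining compositions \emph{admissible}. Their blocks all have even length, because letters occur only at odd positions and $p$ is even. Label every position of a block with the letter at which the block starts, and let $L_a$ be the number of positions with label $a$. Then $\sum_aL_a=12M$. Call $\pi$ \emph{balanced} if $L_a=12$ for every $a$.

\emph{Step 3: balanced compositions are perfect matchings.} A separator occurs only once in the word. In a balanced composition each $*\langle12\rangle$ must therefore be exactly one block. The only remaining choice is, for each edge $uv$, whether the letter $v$ in its piece starts a block. If it does, call the edge \emph{chosen}. A chosen edge contributes $2$ to both $L_u$ and $L_v$. Any other edge contributes $4$ to $L_u$ only. If $d_a$ is the number of chosen edges at the vertex $a$, then
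\[
L_u=14-2d_u,\qquad L_v=10+2d_v .
\]
So the balanced compositions correspond bijectively to the perfect matchings of $G$.

In every balanced composition a separator labels one block, of length $12$. A vertex $v\in V$ labels blocks of lengths $2$ and $10$. A vertex $u\in U$ labels one block of length $2$, one of length $14-4\deg u$, and $\deg u-1$ of length $4$. These multisets of lengths do not depend on the matching, and neither does $|\pi|$.

\emph{Step 4: the limit $\mu\to\infty$.} Let $\pi$ be admissible. The substitution $\rho_i=e^{-\sigma_i/\mu}$ gives
\[
R_\pi(\mu;y)=\mu^{-p}\int\prod_{i<j}\big(\hat y_je^{-\sigma_j/\mu}-\hat y_ie^{-\sigma_i/\mu}\big)^\beta\,e^{-\sum_i\sigma_i}\,d\sigma ,
\]
where $\sigma\in(0,\infty)^p$ increases along each block. If $i$ and $j$ have different labels, the difference in parentheses is bounded by $2$ and tends to $\hat y_j-\hat y_i$. If both have label $a$, then $\mu$ times the difference is bounded by $|\sigma_i-\sigma_j|$ and tends to $z_a(\sigma_i-\sigma_j)$. By dominated convergence,
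\begin{equation}\label{eq:order}
\mu^{\,p+\beta\sum_a\binom{L_a}2}\,R_\pi(\mu;y)\quad\text{has a finite limit as }\mu\to\infty .
\end{equation}
By strict convexity, $\sum_a\binom{L_a}2\ge66M$, with equality exactly when $\pi$ is balanced.

For balanced $\pi$, the limit in \eqref{eq:order} is
\begin{equation}\label{eq:limit}
\prod_{a<a'}(z_{a'}-z_a)^{144\beta}\ \prod_az_a^{66\beta}\,Z_a .
\end{equation}
No sign appears here, because every block length is even and $\binom{12}2=66$ is even. If the blocks with label $a$ have lengths $b_1,\dots,b_r$, then $Z_a$ is the integral of $\Delta(\sigma)^\beta e^{-\sum\sigma_i}$ over those $\sigma\in(0,\infty)^{12}$ that increase within consecutive groups of sizes $b_1,\dots,b_r$.

Split this region according to the order of all twelve variables. We obtain $Z_a=Z\sum\sgn^\beta$, where the sum is over the shuffles of the groups and
\[
Z=\int_{0<\sigma_1<\dots<\sigma_{12}}\Delta(\sigma)^\beta e^{-\sum\sigma_i}\,d\sigma
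\]
is a positive rational depending only on $\beta$. Hence
\begin{equation}\label{eq:Za}
Z_a=Z\,\frac{6!}{\prod_j(b_j/2)!}\quad(\beta=1),\qquad\qquad Z_a=Z\,\frac{12!}{\prod_jb_j!}\quad(\beta=2).
\end{equation}
For $\beta=2$ this just counts the shuffles. For $\beta=1$, regard a shuffle as a sequence of twelve group indices, and exchange the entries in the first pair of places $(2i-1,2i)$ where they differ. This involution reverses the sign. The sequences with no such pair consist of doubled indices. They have sign $+1$, and their number is the multinomial coefficient shown.

\emph{Step 5: extracting the count.} Define
\[
P(\mu)=Q(\mu)\sum_{\pi\text{ admissible}}(-1)^{p-|\pi|}\Big(\prod_i\hat w_i^{\,2m+2}\Big)R_\pi(\mu;y).
\]
By Lemma~\ref{lem:poly}, $P$ is a polynomial of degree less than $q$. Since $\zeta^{2M}=1$,
\begin{equation}\label{eq:PK}
P(\mu)=K_\mu(w)\qquad\text{for }\mu=m+1+\beta Mh,\quad h=1,2,\dots
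\end{equation}
Put $e_0=p+66\beta M$. By Step 4, only balanced compositions contribute to the limit of $\mu^{e_0}P(\mu)/Q(\mu)$. For each of them $\prod_i\hat w_i=\prod_a\zeta^{12a}$. By Step 3, \eqref{eq:limit} and \eqref{eq:Za}, they all contribute the same number $\kappa$. Since $\prod_{a<a'}|z_{a'}-z_a|^2=M^M$, we have
\[
\lim_{\mu\to\infty}\frac{\mu^{e_0}P(\mu)}{Q(\mu)}=\kappa\,\PM(G),\qquad |\kappa|=M^{72\beta M}\prod_aZ_a>0 .
\]
Thus the coefficient of $\mu^{q-e_0}$ in $P$ is $Q_0\,\kappa\,\PM(G)$, where $Q_0$ is the leading coefficient of $Q$.

To compute it, take the $q$ values of $\mu$ in \eqref{eq:PK} with $s_0<h\le s_0+q$. For each of them, $K_\mu(w(X))$ is an integer polynomial in $X$ of degree at most $M(2p\mu+2D)$. We find it by interpolation at integer values of $X$, using Lemma~\ref{lem:oracle} with $\ell=Mh$. Lagrange interpolation in $\mu$ then expresses the required coefficient as the value at $X=\zeta$ of an explicit rational polynomial, of degree and bit length $\poly(|G|,s_0)$. We evaluate it to polynomially many bits, divide its modulus by the known rational $Q_0|\kappa|$, and round. The result is $\PM(G)$. All calls have $k=12M+1=O(|G|)$ and $s\ge s_0$.

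\emph{Step 6: consequences.} Taking $s_0=1$ gives (a), and gives (b) for any $\gamma<\gamma_0/c$. For (c), fix $\delta>0$ and take $s_0=\lceil2^{\delta|G|}\rceil$. When $|G|$ is large, every call satisfies
\[
k\le c|G|\le(c/\delta)\log_2s\le k_0(s).
\]
A polynomial-time algorithm for these inputs would compute $\PM(G)$ in time $(|G|s_0)^{O(1)}$, with an exponent independent of $\delta$. For small $\delta$ this contradicts the bound of \cite{Cur}.
\end{proof}

\section{Exact joint distribution of the $k$ largest roots}

We now show that a cost of order $2^k$, up to polynomial factors, is attained. Put $x_{k+1}=0$, $I_0=(x_1,1)$ and $I_j=(x_{j+1},x_j]$ for $j\in[k]$. The event in \eqref{eq:F} depends only on the numbers of roots in these intervals. Their generating function is a Pfaffian, and expanding it to the relevant order involves about $4^k$ coefficients. We work instead in a smaller algebra adapted to the event. This is the idea of computing in an apolar algebra, as in Brand and Pratt \cite{BrP}. The algebra needed here comes from the parking rule of Konheim and Weiss \cite{KoW}.

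Consider the real vector space with basis $e_S$, $S\subseteq[k-1]$. Let $E_0=0$, let $E_k$ be the identity, and for $1\le j<k$ let
\[
E_je_S=\begin{cases}e_{S\cup\{i\}},\ \text{where } i=\max([j]\setminus S),&\text{if }[j]\not\subseteq S,\\ 0,&\text{if }[j]\subseteq S.\end{cases}
\]
Let $\mathcal R_k$ be the algebra generated by these operators. For $r\in\mathcal R_k$, let $\tau(r)$ be the sum of the coordinates of $re_\emptyset$.

For $a,b\in[s]$ put $\phi_a(t)=t^{m+a-1}(1-t)^n$ and
\[
\psi_a(x)=\mathcal B(x;m+a,n+1),\qquad
\alpha_{ab}(x)=\int_0^x\!\!\int_0^x\sgn(t'-t)\,\phi_a(t)\phi_b(t')\,dt\,dt' .
\]
The $\alpha_{ab}$ are the entries of Chiani's matrix. His recursion \cite[Theorem 1]{Chi16} computes them from incomplete beta functions in $O(s^2)$ operations. For $j\in[k]$ set
\begin{align*}
u_a^{(j)}&=\psi_a(x_j)-\psi_a(x_{j+1}),\\
v_{ab}^{(j)}&=\alpha_{ab}(x_j)-\alpha_{ab}(x_{j+1})-\psi_a(x_{j+1})u_b^{(j)}+\psi_b(x_{j+1})u_a^{(j)},\\
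h_{ab}^{(j)}&=\mathcal B(x_j;m+a+b-1,n+1)-\mathcal B(x_{j+1};m+a+b-1,n+1).
\end{align*}

\begin{theorem}\label{th:pf}
Let $m,n\in\mathcal H$ and $1\le k\le s$. The algebra $\mathcal R_k$ is commutative of dimension $2^{k-1}$, and
\begin{equation}\label{eq:pf}
F=C_1(s,m,n)\,\tau(\Pf\mathbf A)\quad(\beta=1),\qquad F=C_2(s,m,n)\,\tau(\det\mathbf H)\quad(\beta=2).
\end{equation}
The matrices have entries in $\mathcal R_k$, namely $H_{ab}=\sum_{j=1}^kh^{(j)}_{ab}E_j$ and
\[
A_{ab}=\sum_{j=1}^kv_{ab}^{(j)}E_j^2+\sum_{1\le i<j\le k}\big(u_a^{(j)}u_b^{(i)}-u_a^{(i)}u_b^{(j)}\big)E_iE_j .
\]
For odd $s$, $\mathbf A$ is bordered by $A_{a,s+1}=-A_{s+1,a}=\sum_ju_a^{(j)}E_j$ and $A_{s+1,s+1}=0$.

Given the incomplete beta functions, \eqref{eq:pf} can be evaluated in $O(2^kk^2s^4)$ arithmetic operations. For fixed $m,n$, the problem $\CDF(\beta,m,n)$ can be solved in time $2^k\poly(L)$.
\end{theorem}

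\begin{proof}
We first check that $E_iE_je_S=E_jE_ie_S$ for $1\le i<j<k$. If $[i]\subseteq S$, both sides vanish. Otherwise let $a=\max([i]\setminus S)$ and $b=\max([j]\setminus S)$. If $a<b$, then $b>i$ and both sides equal $e_{S\cup\{a,b\}}$. If $a=b$, both sides equal $E_ae_{S\cup\{a\}}$. So $\mathcal R_k$ is commutative.

The map $r\mapsto re_\emptyset$ is onto, because $\prod_{j\in S}E_j\,e_\emptyset=e_S$. It is one-to-one, because $re_\emptyset=0$ implies $re_S=0$ for every $S$ by commutativity. Hence $\dim\mathcal R_k=2^{k-1}$.

Define $g(t)=E_j$ for $t\in I_j$. We claim that for $1>\theta_1>\dots>\theta_s>0$,
\begin{equation}\label{eq:product}
\tau\big(g(\theta_1)\cdots g(\theta_s)\big)=\mathbf 1\{\theta_1\le x_1,\dots,\theta_k\le x_k\}.
\end{equation}
Let $\theta_i\in I_{j_i}$, so that $j_1\le\dots\le j_s$, and apply $E_{j_1},E_{j_2},\dots$ to $e_\emptyset$ in this order. Suppose that $j_i<k$ and that the first $i-1$ steps have produced a basis vector $e_S$. Then $S\subseteq[j_i]$ and $|S|=i-1$, so step $i$ gives a nonzero vector exactly when $j_i\ge i$. Steps with $j_i=k$ change nothing. The final vector is therefore a basis vector if $j_i\ge i$ for all $i\le k$, and is zero otherwise. Since $j_i\ge i$ means $\theta_i\le x_i$, this proves \eqref{eq:product}.

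As in \cite{Chi16}, we now use de Bruijn's identity \cite{dB}. For integrable real functions $\Phi_a$ it reads
\[
\int_{t_1<\dots<t_s}\det[\Phi_a(t_b)]\,dt=\Pf\Big[\iint\sgn(t'-t)\Phi_a(t)\Phi_b(t')\,dt\,dt'\Big],
\]
with the border $\int\Phi_a$ when $s$ is odd. Take $\Phi_a=\phi_a\sum_{j=1}^k\xi_j\mathbf 1_{I_j}$. Both sides are polynomials in $\xi_1,\dots,\xi_k$, so the identity remains true when $\xi_j$ is replaced by $E_j$. Splitting the double integral over the rectangles $I_i\times I_j$ gives the stated $\mathbf A$. Applying $\tau$ and \eqref{eq:product} proves \eqref{eq:pf} for $\beta=1$. For $\beta=2$ the same argument applies to Andr\'eief's identity
\[
\int_{t_1<\dots<t_s}\Delta(t)^2\prod_if(t_i)\,dt=\det\Big[\int t^{a+b-2}f(t)\,dt\Big].
\]

To evaluate \eqref{eq:pf} without dividing in $\mathcal R_k$, we use the Faddeev--LeVerrier recursion, whose Pfaffian version is in \cite{Bar}. For $\beta=1$, let $d=\lceil s/2\rceil$ and $\mathbf B=\boldsymbol\Omega^{-1}\mathbf A$, where $\boldsymbol\Omega$ is the direct sum of $d$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and let $c(\lambda)=\Pf(\boldsymbol\Omega+\lambda\mathbf A)$. For $\beta=2$, let $d=s$, $\mathbf B=\mathbf H$ and $c(\lambda)=\det(\mathbf I+\lambda\mathbf H)$. In both cases $c(\lambda)=\sum_ic_i\lambda^i=\det(\mathbf I+\lambda\mathbf B)^{\beta/2}$ as formal series, and $c_d$ is the required Pfaffian or determinant.

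Write $c(\lambda)(\mathbf I+\lambda\mathbf B)^{-1}=\sum_i\mathbf T_i\lambda^i$. Logarithmic differentiation of $c$ and comparison of coefficients give
\begin{equation}\label{eq:FL}
\mathbf T_0=\mathbf I,\qquad c_i=\frac{\beta}{2i}\tr(\mathbf B\mathbf T_{i-1}),\qquad \mathbf T_i=c_i\mathbf I-\mathbf B\mathbf T_{i-1}.
\end{equation}
Store $r\in\mathcal R_k$ as the vector $re_\emptyset$. Multiplication by one $E_j$ costs $O(2^k)$ additions, so multiplication by an entry of $\mathbf B$ costs $O(2^kk^2)$ operations. The recursion needs $O(s^4)$ such multiplications.

It remains to bound the precision. The scalars $u,v,h$ are bounded by $\pi^2$ in absolute value. The number $\tau(c_d)$ is a polynomial in them of degree at most $s+1$, whose coefficients have total absolute value $2^{\poly(s)}$. Also $C_\beta\le2^{\poly(s)}$. It therefore suffices to compute the scalars to $N+\poly(s)$ bits and run \eqref{eq:FL} in exact rational arithmetic. The numbers keep polynomial length, since each step is linear in $\mathbf T_{i-1}$ and no $E_j$ increases the $\ell^1$ norm. The scalars themselves take polynomial time: for $m,n\in\mathcal H$, the substitution $t=\sin^2\varphi$ turns each incomplete beta function involved into the integral of a trigonometric polynomial.
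\end{proof}

The computation is summarized in Algorithm~\ref{alg}. For $k=1$ we have $\mathcal R_1=\mathbb R$, and \eqref{eq:pf} reduces to the formulas of Chiani \cite{Chi16} and Khatri \cite{Kha}. For $k=O(\log s)$ the running time is still polynomial. By Theorem~\ref{th:hard}(c), this range is the best possible under \#ETH.

\begin{algorithm}[ht]
\caption{Joint CDF of the $k$ largest roots}\label{alg}
\begin{algorithmic}
\REQUIRE $\beta,s,m,n$ and $x_1>\dots>x_k$
\STATE Compute the scalars $u,v$ (if $\beta=1$) or $h$ (if $\beta=2$), and form $\mathbf B$ and $d$
\STATE $\mathbf T\leftarrow\mathbf I$
\FOR{$i=1,\dots,d$}
\STATE $\mathbf T\leftarrow\mathbf B\mathbf T$;\quad $c\leftarrow\beta\tr(\mathbf T)/(2i)$;\quad $\mathbf T\leftarrow c\,\mathbf I-\mathbf T$
\ENDFOR
\RETURN $C_\beta(s,m,n)\,\tau(c)$
\end{algorithmic}
\end{algorithm}

Theorem~\ref{th:hard} does not identify the best base of the exponential for arbitrary algorithms. For formulas that come from a product identity such as \eqref{eq:product}, however, the dimension $2^{k-1}$ is exactly optimal. The proof is a rank argument of the kind used by Nisan and Wigderson \cite{NW}.

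\begin{theorem}\label{th:dim}
Let $s\ge\max(k,2k-2)$ and $1>x_1>\dots>x_k>0$. Let $\mathcal R$ be a commutative algebra with identity over $\mathbb R$ or $\mathbb C$. Suppose that a map $g:(0,1)\to\mathcal R$ and a linear functional $\tau$ satisfy \eqref{eq:product} for almost all $\theta$. Then $\dim\mathcal R\ge2^{k-1}$.
\end{theorem}

\begin{proof}
For each $S\subseteq[k-1]$ choose a set $X_S$ of $k-1$ points, with one in $I_j$ for each $j\in S$ and the rest in $I_k$. Choose also a set $Y_S$ of $s-k+1$ points, with one in $I_j$ for each $j\in[k-1]\setminus S$ and the rest in $I_k$. If the points are chosen independently and uniformly in their intervals, then almost surely \eqref{eq:product} holds for all the unions $X_S\cup Y_{S'}$.

The event in \eqref{eq:product} occurs for such a union exactly when, for every $j<k$, at most $j$ of its points lie in $I_1\cup\dots\cup I_j$. Hence
\[
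\tau\Big(\prod_{t\in X_S}g(t)\prod_{t\in Y_{S'}}g(t)\Big)=\mathbf 1\big\{|S\cap[j]|\le|S'\cap[j]|\text{ for all }j<k\big\}.
\]
As a matrix indexed by $(S,S')$, the left side has rank at most $\dim\mathcal R$. The right side is the incidence matrix of a partial order. After reordering it is triangular with unit diagonal, so its rank is $2^{k-1}$.
\end{proof}

In particular, taking $\mathcal R=\mathbb C^r$, the indicator in \eqref{eq:product} is not a linear combination of fewer than $2^{k-1}$ scalar products $\prod_if(\theta_i)$. These products are the functions whose expectations de Bruijn's identity turns into ordinary Pfaffians.

\section{Approximations}

Theorem~\ref{th:hard} concerns evaluation to many digits. Simulation gives $F$ with absolute error $\delta$, with high probability, from $O(\delta^{-2})$ samples for any $k$. What the theorem excludes is a cost polynomial in both $k$ and $\log(1/\delta)$.

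The probabilities used in Lemma~\ref{lem:oracle} are extremely small, unlike those of a practical test. The next result shows that the difficulty does not come from this.

\begin{theorem}\label{th:local}
Fix $\beta\in\{1,2\}$, $m,n\in\mathcal H$ and rationals $0<p_0<p_1<1$. Statements (a)--(c) of Theorem~\ref{th:hard} remain true when $\CDF(\beta,m,n)$ is restricted to inputs with $p_0<F(x_1,\dots,x_k)<p_1$.
\end{theorem}

\begin{proof}
We answer an arbitrary input in polynomial time, using restricted calls with the same $s$ and $k$. Write $x_j=\sin^2\varphi_j$ with $0<\varphi_j<\pi/2$, and put $\Psi(\varphi)=F(x)$. The same substitution in \eqref{eq:pdf} makes $\Psi$ an iterated integral of a trigonometric polynomial, with upper limits among the $\varphi_j$. So $\Psi$ extends to an entire function, bounded by $2^{\poly(s)}$ for $\max_j|\varphi_j|\le10$. In particular it is Lipschitz on $[0,\pi/2]^k$, with constant $2^{\poly(s)}$.

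By bisection and the case $k=1$ of Theorem~\ref{th:pf}, find in polynomial time a rational $\varphi_*$ such that
\[
\Psi(\varphi_*,\dots,\varphi_*)=\Pr\{\Theta_1\le\sin^2\varphi_*\}
\]
lies in the middle third of $(p_0,p_1)$. Let
\[
\chi(\lambda)=\Psi\big((1-\lambda)(\varphi_*,\dots,\varphi_*)+\lambda\varphi\big).
\]
There is $\lambda_0=2^{-\poly(s)}$ such that, for $0<\lambda\le\lambda_0$, the corresponding critical values are strictly decreasing and $|\chi(\lambda)-\chi(0)|<(p_1-p_0)/6$.

Interpolate $\chi$ at the $d$ nodes $\lambda_0j/d$, $j\in[d]$. By Hermite's remainder formula on the circle $|\lambda|=4$, the interpolation error at $\lambda=1$ is at most $2^{\poly(s)}3^{-d}$. So $d=N+\poly(s)$ nodes suffice. Errors in the data are amplified by at most $d(d/\lambda_0)^d=2^{\poly(L)}$, so the data are needed only to polynomially many bits. They are supplied by restricted calls, after rounding the critical values to polynomially many bits. This rounding is harmless: the gaps between the critical values are at least $2^{-\poly(L)}$, $\Psi$ is Lipschitz, and $x\mapsto\arcsin\sqrt x$ is H\"older continuous. We obtain $\chi(1)=F(x)$ within $2^{-N}$.
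\end{proof}

\section{Remarks for the complex multivariate beta}

For the largest root, the complex case is simpler than the real one \cite{Chi16}. For events involving all the roots, the comparison can be reversed. Given rationals $0<a_1<b_1<\dots<a_s<b_s<1$, let $\Pi$ be the probability that each interval $(a_i,b_i]$ contains exactly one root.

\begin{theorem}\label{th:windows}
Fix $m,n\in\mathcal H$. Computing $\Pi$ within $2^{-N}$, with $N$ given in unary, takes polynomial time for $\beta=1$. For $\beta=2$ it is \#P-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
The box $\prod_i(a_i,b_i]$ lies inside the ordered region. For $\beta=1$, multilinearity of the Vandermonde determinant therefore gives
\[
\Pi=C_1(s,m,n)\det\big[\psi_j(b_i)-\psi_j(a_i)\big]_{i,j=1}^s .
\]

For $\beta=2$ we adapt Section~\ref{sec:hard}. Replace $T(y)$ by a box with $p$ sides $(a_i,b_i]$. Writing $\int_{a_i}^{b_i}=\int_0^{b_i}-\int_0^{a_i}$, the analogue of $J_\mu$ is
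\begin{equation}\label{eq:box}
\sum_{S\subseteq[p]}(-1)^{p-|S|}\Big(\prod_iy_i^\mu\Big)R_{\pi_0}(\mu;y),\qquad
y_i=\begin{cases}b_i,&i\in S,\\ a_i,&i\notin S,\end{cases}
\end{equation}
where $\pi_0$ is the composition into singletons. By Lemma~\ref{lem:poly}, $Q(\mu)$ times \eqref{eq:box} is an integer polynomial in the square roots of the $2p$ endpoints.

This polynomial is obtained from calls to $\Pi$ as in Lemma~\ref{lem:oracle}. Use the intervals $(\varepsilon a_i,\varepsilon b_i]$ for the upper $p$ roots. For the lower $\ell$ roots $\varepsilon^2r_j$, require $r_j\in\big(\frac{2j-1}{2\ell},\frac j\ell\big]$. In \eqref{eq:scale}, the law of $r$ is then conditioned on this box, and $1/C_2(\ell,m,0)$ is replaced by the integral of $\Delta(r)^2\prod r_j^m$ over it. That integral is at least $2^{-\poly(\ell)}$. One further call, with only the lower $\ell$ intervals, gives it with relative error $O(\ell\varepsilon^2)$. The bound on $W_\varepsilon-W_0$ is unchanged, and interpolation in the direction $(1,\dots,2p)$ removes the ordering of the endpoints.

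Take $G$ as in Step 1 of the proof of Theorem~\ref{th:hard}. Number its $M=2\nu$ vertices and give them the values $z_a=\zeta^{2a}$, with square roots $\zeta^a$, where $\zeta=\exp(\pi\sqrt{-1}/M)$. Use the following pairs of endpoints:
\begin{itemize}
\item one pair $(z_u,z_v)$ for each edge $uv$, with $u\in U$ and $v\in V$;
\item $4-\deg u$ pairs $(0,z_u)$ for each $u\in U$;
\item two pairs $(0,z_v)$ for each $v\in V$.
\end{itemize}
Then $p=3M$. A term of \eqref{eq:box} vanishes if it selects an endpoint $0$, so the remaining terms correspond to choices of one end of each edge. Call an edge chosen if its end in $V$ is selected. With $d_a$ as before, the values $z_u$ and $z_v$ occur $L_u=4-d_u$ and $L_v=2+d_v$ times.

The argument for \eqref{eq:order} shows that a term is $O(\mu^{-\sum_aL_a^2})$. The exponent $\sum_aL_a^2$ is at least $9M$, with equality exactly when every $L_a=3$, that is, when the chosen edges form a perfect matching. These terms all have sign $(-1)^{\eta-\nu}$ and the same unimodular factor $\prod_iy_i^\mu$. For each of them
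\[
\mu^{9M}R_{\pi_0}(\mu;y)\longrightarrow 24^M\prod_{a<a'}(z_{a'}-z_a)^{18}\prod_az_a^6 ,
\]
because $\int_{(0,\infty)^3}\Delta(\sigma)^2e^{-\sum\sigma_i}d\sigma=24$. The limit does not depend on the matching and has modulus $24^MM^{9M}$. The interpolation of Step 5 now recovers $\PM(G)$ in polynomial time.
\end{proof}

\end{document}
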